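\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\vare}{\varepsilon}

\begin{document}

\title{The price of the guillotine property\\ for TSP with convex fat neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Euclidean TSP with neighborhoods (TSPN), one looks for a shortest tour meeting $k$ given regions in the plane. The guillotine approach optimizes over connected $(m,M)$-guillotine graphs instead of tours. We determine how much length this can cost. For disjoint convex $\alpha$-fat regions, with $\alpha\ge6$ fixed, $k$ large and $m,M\le k^{1/10}$, the worst-case ratio between the shortest such graph and an optimal tour is
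\[
1+\Theta\Big(\frac1m+\min\Big\{1,\frac{\log k}{M}\Big\}\Big)+2^{-\Theta(M)}\log k .
\]
In the same range, Spirkl's bound $1+\mathcal O(1/m+1/M)$ for unit disks is tight, and it fails for disks of varying size. Our upper bounds settle, for convex regions, her question whether a short guillotine subdivision can be kept connected. They also show that a constant ratio is reached at $M=\Theta(\log\log k)$, whereas the usual charging scheme needs $M=\Theta(\log k)$.
\end{abstract}

\section{Guillotine Subdivisions among Convex Fat Regions}

\subsection{Problem Definition and Background}

An instance of the TSPN consists of $k\ge2$ regions in the plane. We write $L^*$ for the length of a shortest tour that meets all of them. A region $P$ is \textbf{$\boldsymbol\alpha$-fat} if some disk of diameter $\diam(P)/\alpha$ fits inside it. Except in Section~\ref{sec:ext}, regions are compact, convex, pairwise disjoint and $\alpha$-fat, and constants may depend on $\alpha$. Logarithms have base~2.

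Mitchell introduced $m$-guillotine subdivisions for the TSP on points \cite{mitchell-tsp}. Dumitrescu and Mitchell \cite{dumi} and Mitchell \cite{mitchell-ptas} extended them to regions. Here a second parameter $M$ limits the number of regions on a cut that the dynamic program has to remember. Mitchell's charging scheme bounds the additional length by $\mathcal O(1/m+(\log k)/M)L^*$.

Spirkl \cite{spirkl} observed that the graph produced by this scheme can be disconnected, and that connecting it may destroy the guillotine property. For unit disks, and more generally for disk-like regions of comparable size, she gave a connected version with additional length $\mathcal O(1/m+1/M)L^*$. She left the case of varying sizes open, even for convex regions. The revised version of \cite{mitchell-ptas} joins the components after the dynamic program has run, and its structure theorem still allows a disconnected graph.

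We know of no earlier lower bound for these structure theorems. The closest result is Mitchell's example of disjoint squares whose diameters add up to $\Omega(L^*\log k)$ \cite{mitchell-ptas}. It shows that one estimate in the analysis is tight, and we borrow its idea of placing regions of many sizes along one tour. A lower bound for the theorem must also hold for every choice of cuts and every way of rerouting the tour.

\subsection{The guillotine property}

An \textbf{edge set} $E$ consists of the edges of a finite plane straight-line graph, possibly with multiplicities. We identify it with the union of its edges and denote its total length by $|E|$. A \textbf{window} is a closed axis-parallel rectangle. A \textbf{cut} of a window $W$ is the intersection of $W$ with an axis-parallel line through $\inte W$. Given a root window $W_0$, a region is \textbf{internal} if it lies in $\inte W_0$.

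\begin{definition}[\cite{mitchell-ptas,spirkl}]\label{def:guill}
Let $l$ be a cut of $W$, and list the endpoints of the components of $l\cap E\cap\inte W$ in order as $p_1,\dots,p_\xi$. The \textbf{$\boldsymbol m$-span} of $E$ on $l$ is the segment from $p_m$ to $p_{\xi-m+1}$ if $\xi\ge2m-1$, and is empty otherwise. The \textbf{$\boldsymbol M$-region-span} is formed in the same way, with $M$ in place of $m$, from the \textbf{region points} of $l$. These are the endpoints in $\inte W$ of the intervals $l\cap P$, where $P$ is internal.

The edge set $E$ is \textbf{$\boldsymbol{(m,M)}$-guillotine} in $W$ in either of two cases:
\begin{itemize}
\item $\inte W$ contains no entire edge of $E$; we then call $W$ a \textbf{leaf};
\item some cut of $W$ has its $m$-span and its $M$-region-span in $E$, and $E$ is $(m,M)$-guillotine in both resulting subwindows.
\end{itemize}
\end{definition}

Take for $W_0$ the bounding box of an optimal tour. Consider the infimum of $|E|/L^*$ over all connected Eulerian edge sets $E$ that meet every region and are $(m,M)$-guillotine in $W_0$. The \textbf{price} $\rho(k,m,M)$ is the supremum of this quantity over all instances with at most $k$ regions and their optimal tours.

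\subsection{Result}

\begin{theorem}\label{thm:main}
Fix $\alpha\ge6$. For disjoint convex $\alpha$-fat regions there are constants $c,C>0$ such that, for all large $k$ and all positive integers $m,M\le k^{1/10}$,
\[
c\Big(\frac1m+\min\Big\{1,\frac{\log k}M\Big\}+\frac{\log k}{8^{M}}\Big)
\le\rho(k,m,M)-1\le
C\Big(\frac1m+\min\Big\{1,\frac{\log k}M\Big\}+\frac{\log k}{2^{cM}}\Big).
\]
\end{theorem}

There are thus three regimes. For constant $M$, the price is $\Theta(\log k)$. It becomes bounded at $M=\Theta(\log\log k)$, and stays bounded away from 1 until $M=\Theta(\log k)$. After that, a price of $1+\vare$ for small $\vare$ requires $m=\Omega(1/\vare)$ and $M=\Omega(\vare^{-1}\log k)$, and parameters of this order suffice.

Section~\ref{sec:lower} proves the lower bounds. It ends with a short hardness result for a discrete variant of the problem. Section~\ref{sec:upper} proves the upper bounds.

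\section{Lower Bounds}\label{sec:lower}

In this section, $W_0$ may be any window that meets all regions. The edge set need not be Eulerian or contain an optimal tour.

\subsection{A zigzag tour}

Let $t$ be a large even integer and $f(x)=\dist(x,8\mathbb Z)$. For $0\le i<t$, the $i$th \textbf{strand} is the curve
\[
y=3i+f(x-i),\qquad 0\le x\le3t .
\]
Join consecutive strands by vertical edges, alternately on the right and on the left, starting on the right. Close the curve by two horizontal edges and an edge on the line $x=-2$. This gives a simple polygon $\Gamma$ with $\mathcal O(t^2)$ vertices and length $\Theta(t^2)$. Adjacent edges form angles of at least $45^\circ$, and non-adjacent edges are at least $1/2$ apart. Different strands are at least $\sqrt2$ apart.

Let $K=[t,2t]^2$ and $\tau=1/100$. A point is \textbf{far} if its distance from $\Gamma$ is at least $\tau$. A \textbf{clean crossing} of an axis-parallel segment is a point it shares with a strand, at horizontal distance at least $1/2$ from the vertices of that strand. We need two properties.

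\begin{enumerate}[(A)]
\item Every axis-parallel segment of length 24 in $K$ has a clean crossing with a rising edge and one with a falling edge.
\item Every segment of length 24 in $K$ contains a far point.
\end{enumerate}

For (A), note that near $K$ the pattern of strands has the periods $(8,0)$ and $(0,24)$. A vertical period meets all eight shifts of $f$. For horizontal segments, the ranges $[3i+\frac12,3i+\frac72]$ cover all heights in $K$. For (B), a segment without far points stays within $\tau$ of a single strand. Its vertical extent is then less than 5. Its horizontal extent is less than 12, since it cannot follow three consecutive corners.

\begin{lemma}\label{lem:zigzag}
There is an absolute constant $c_0>0$ such that the following holds for all large even $t$. Suppose that all regions meet $\Gamma$ and have diameter at most 1, and that
\begin{enumerate}[(i)]
\item the disk of radius $t^{-4}$ around any point of $\Gamma$ contains a region;
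\item every axis-parallel segment of length 200 in $K$ meets at least $h\ge1$ regions.
\end{enumerate}
If $\min\{m,M/h\}\le c_0t$, then every connected $(m,M)$-guillotine edge set $E$ meeting all regions has length at least $(1+\Omega(1/t))L^*$.
\end{lemma}

\begin{proof}
Let $F$ be the largest number of far points of $E$ with mutual distances at least 1. We first show that
\begin{equation}\label{eq:far}
|E|\ge|\Gamma|+F\tau/2-\mathcal O(1).
\end{equation}
Put $r=t^{-2}$. Since $E$ is connected, its $r$-neighborhood has area at most $2r|E|+\pi r^2$. By (i), it contains the $(r-t^{-4})$-neighborhood of $\Gamma$, which has area at least $2(r-t^{-4})|\Gamma|-\mathcal O(t^2r^2)$. From each of the $F$ far points, follow a path in $E$ until it first reaches distance $\tau/2$ from that point. The $r$-neighborhood of this path has area at least $r\tau$. These $F$ sets are disjoint from each other and from the neighborhood of $\Gamma$. Dividing by $2r$ gives \eqref{eq:far}.

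As $L^*\le|\Gamma|=\mathcal O(t^2)$, it remains to prove $F=\Omega(t)$. By (B), this holds whenever $E$ contains a segment of length $t/3$ in $K$.

The root window meets all regions, so it contains $K$, and the regions meeting $K$ are internal. Descend through the subdivision as long as a subwindow contains $K$. If we reach a leaf, take an edge that visits a region near the center of $K$. It extends to the boundary of the leaf, and we are done. Otherwise we reach a cut $l$ that crosses $K$. Divide $l\cap K$ into thirds. We are done if one of the two spans contains the middle third.

By (ii), there are $\Omega(th)$ region points on each side of the middle third. For small $c_0$, this settles the case $M\le c_0th$.

Now let $m\le c_0t\le t/200$. For a clean crossing $z$ of $l$, let $I_z\subset l$ be the segment of length $2\sqrt2\tau$ centered at $z$. Its ends are far. By (A), each outer third contains at least $t/100$ such segments, with centers at least 1 apart. If, in both outer thirds, half of them contain an endpoint of a component of $l\cap E$, then the $m$-span contains the middle third. Otherwise, at least $t/200$ of them satisfy $I_z\subseteq E$ or $I_z\cap E=\emptyset$.

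Each segment of the first kind supplies a far point of $E$, so there are $\mathcal O(F)$ of them. Suppose that there are $j\ge2$ of the second kind. They cut the open $\tau$-neighborhood of $\Gamma$, which is an annulus, into $j$ components. By (i), $E$ meets each component. Being connected, it also meets the boundary of each component, and it can do so only at a far point. A unit disk meets $\mathcal O(1)$ components, so $j=\mathcal O(F)$. Hence $F=\Omega(t)$.
\end{proof}

\subsection{Disks}

To apply Lemma~\ref{lem:zigzag}, we attach disks of many sizes to $\Gamma$. The difficulty is that a large disk leaves no room for small ones near its point of tangency, and a cut may aim for that point. We use five patterns, chosen so that no line can exploit all of them.

\begin{theorem}\label{thm:disks}
Let $k$ be large and $\min\{m,M\}\le k^{1/10}$. There is a set of at most $k$ disjoint disks for which every connected $(m,M)$-guillotine edge set meeting all disks has length at least
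\[
\Big(1+\Omega\Big(\frac1m+\min\Big\{1,\frac{\log k}M\Big\}\Big)\Big)L^*.
\]
For unit disks, the same holds with the bound $(1+\Omega(1/m+1/M))L^*$.
\end{theorem}

\begin{proof}
Let $b=1024$, and let $D\ge1$ be an integer. Let $s_1$ be the largest power of $1/b$ not exceeding $t^{-4}/100$, and put $s_i=s_1b^{1-i}$ for $1\le i\le D$. For $a\in\mathbb Z$ define
\[
\Lambda_i(a)=a/5+s_i\mathbb Z .
\]
These sets increase with $i$ and depend only on $a\bmod5$. For fixed $i$, the five sets are at distance at least $s_i/5$ from each other.

Consider a rising edge of $\Gamma$ on the line $y=x+a$. A \emph{candidate of level $i$} is a disk of radius $0.6s_i$ that touches this edge from above, at a point with abscissa in $\Lambda_i(a)$. Keep it if, for every $j<i$, this abscissa has distance more than $\sqrt{s_is_j}$ from $\Lambda_j(a)$. Two disks of radii $r,r'$ that touch a line from the same side are disjoint if their points of tangency are more than $2\sqrt{rr'}$ apart. Since $\sqrt2>1.2$, the disks kept on one edge are disjoint.

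On every other edge, center disks of radius $0.6s_1$ at intervals of $2s_1$. Finally, delete all disks that come within $t^{-4}/4$ of a vertex of $\Gamma$. What remains is a set of $\mathcal O(t^6b^D)$ disjoint disks satisfying (i).

We verify (ii) with $h=D$. By (A) and periodicity, an axis-parallel segment of length 200 in $K$ has five clean crossings with rising edges that are successive translates by $(8,0)$ or by $(0,24)$. We can take them at distance at least 1 from the ends of the segment. Their abscissas agree modulo 1; let $x$ be one of them. Their values of $a$ run through all residues modulo~5.

Call level $i$ \emph{lost} for $a$ if $\dist(x,\Lambda_j(a))\le2\sqrt{s_is_j}$ for some $j<i$. Consecutive candidates of level $i$ have overlapping projections to both axes. At each crossing, the segment therefore meets a candidate of level $i$ whose point of tangency differs from the crossing by at most $2s_i$ in abscissa. This candidate is kept unless level $i$ is lost.

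Call level $n$ \emph{near} for $a$ if $\dist(x,\Lambda_n(a))<s_n/10$. Each level is near for at most one residue. If $i$ is lost because of $j$, then every $n$ with $j\le n<(i+j)/2$ is near, because
\[
\dist(x,\Lambda_n(a))\le2\sqrt{s_is_j}\le s_n/16 .
\]
So at least half of the levels $j,\dots,i-1$ are near. Apply this to the largest lost level, then to the largest lost level not exceeding its $j$, and so on. The resulting ranges are disjoint. Hence each residue has at most twice as many lost levels as near levels. The five crossings lose at most $2D$ levels in total, and the segment meets at least $3D$ disks.

Take $D=\lfloor0.03\log k\rfloor$, and choose $t=\Theta(1+\min\{m,M/D\})$ large enough for Lemma~\ref{lem:zigzag}. There are $\mathcal O(k^{0.9})$ disks, and the first bound follows. With $D=1$ all disks are congruent, which gives the second.
\end{proof}

\subsection{Triangles}\label{sec:comb}

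The previous argument charges a single cut. For small $M$, we can force a cost on every level of the recursion.

\begin{theorem}\label{thm:comb}
Let $k$ be large and $8^M\le\log k$. There is a set of at most $k$ disjoint, similar, 6-fat triangles such that, for every $m$, every $(m,M)$-guillotine edge set meeting all of them has length $\Omega(8^{-M}\log k)L^*$.
\end{theorem}

\begin{proof}
Let $N=2^n$ with $k/6<N\le k/3$. Use the coordinates $u=(x+y)/2$ and $v=(y-x)/2$. For $10\le j\le n$ and each odd multiple $c\in(0,1)$ of $2^{-j}$, take the triangle of \emph{level $j$} given by
\[
10|u-c|\le v\le4\cdot2^{-j}.
\]
It is 6-fat. Two triangles of levels $j\le j'$ have $|c-c'|\ge2^{-j'}$, while their half-widths at a common value of $v$ add up to at most $0.8\cdot2^{-j'}$. So they are disjoint. Add their mirror images in the diagonal $v=0$, shifted by $1/(2N)$ in $u$.

For $0\le i<N$, add a \emph{pin}: a tiny similar triangle around the point $u=(i+\frac14)/N$, $v=u^2/N^2$. These points lie on a parabola and outside the earlier triangles. We can thus keep all regions disjoint and ensure that no line meets three pins. Following the diagonal and returning through the pins shows that $L^*\le4$.

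Consider an axis-parallel ray from $(x,x)$, where $x\in[\frac13,\frac23]$. For each $10\le j\le n$, it crosses an internal triangle entirely at distances in
\begin{equation}\label{eq:range}
(2^{-j},\,8\cdot2^{-j})
\end{equation}
from its origin. For the upward ray, choose the triangle of level $j$ with $2^{-j}<c-x\le3\cdot2^{-j}$. The ray crosses it at distances between $2(c-x)/1.1$ and $2(c-x)/0.9$. The other three rays are analogous. The triangle is internal because $W_0$ meets the first and the last pin.

For a window $W$, let $a=a(W)$ be the length of $\{x\in[\frac13,\frac23]:(x,x)\in W\}$. Put $\gamma=2^{-11}8^{-M}$. We show by induction over the subdivision that
\begin{equation}\label{eq:ind}
|E\cap\inte W|\ge\gamma\,a\log(a\sqrt N),
\end{equation}
where $0\log0=0$. At the root $a=1/3$, so this proves the theorem. We may assume $a>1/\sqrt N$.

Suppose that $W$ is a leaf. At least $aN/4$ pins lie in $W$ at distance at least $a/4$ from $\partial W$. Visiting them takes at least $aN/8$ edges, each of which reaches $\partial W$. Their length in $\inte W$ is at least $a^2N/32\ge a\sqrt N/32$, which implies \eqref{eq:ind}.

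Otherwise a cut splits $a$ into $a'$ and $a''$. If one of these is zero, the induction hypothesis applies directly. If not, the cut passes through a point $(x,x)$ as above, and extends at least $a/2$ from it in some direction. Let $d_0$ be the largest power of two not exceeding $2^{-10}a$, and put $d_i=8^{-i}d_0$. Since $64^M\le\log^2k$, we have $d_{2M}\ge1/N$. By \eqref{eq:range}, each range of distances $(d_i,8d_i)$ with $0\le i\le2M$ contains a region point. The $M$-region-span therefore covers the middle range $(d_M,8d_M)$, and has length at least $\gamma a$. Now \eqref{eq:ind} follows from $a+a'\log a'+a''\log a''\ge a\log a$.
\end{proof}

Two variants of Definition~\ref{def:guill} occur in the literature. The revised version of \cite{mitchell-ptas} counts bounding boxes of regions. Both theorems carry over to it: we used only one point per region, and \eqref{eq:range} also holds for the bounding box of the triangle.

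For her grid construction, Spirkl only requires that the regions meeting the region-span are all visited on one common closed side of the cut. The first bound of Theorem~\ref{thm:disks} survives this relaxation if triangles are allowed besides disks. On both sides of each falling edge of $\Gamma$, put a rotated row of triangles with the size and spacing of level $j=6$, the two rows offset as above. Omit those with apex within $1/4$ of a vertex, and delete the disks that meet a triangle. Conditions (i) and (ii) remain true. At a clean crossing with a falling edge, and for either side of the cut, the cut now meets a triangle whose points on that side are all far. So a region-span containing the middle third still forces $F=\Omega(t)$.

\subsection{External regions}\label{sec:ext}

Spirkl used non-convex regions of exponentially growing size to show that many fat regions can reach into $W_0$. Her device also limits the algorithmic scope of the approach. Section~5 of the revised version of \cite{mitchell-ptas} states that the PTAS extends to point sets lying in disjoint connected fat polygons. Without a further restriction, this would imply $P=NP$.

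\begin{theorem}
Given disjoint, connected, not necessarily convex 3-fat polygons $P_1,\dots,P_k$ with coordinates in binary, and finite sets $S_i\subset P_i$, it is NP-hard to approximate the shortest tour meeting all $S_i$ within any constant factor.
\end{theorem}

\begin{proof}
Safra and Schwartz \cite{safra} proved this for arbitrary finite sets $S_i$ in the plane. After a negligible perturbation, all points have distinct abscissas and lie in $[-R,R]^2$, where $R\ge k$. Let $g$ be a piecewise linear function with $|g|\le2R$ that satisfies $g(x)=y-i$ for $(x,y)\in S_i$ and vanishes for $x\ge2R$. With $X_i=4^{k-i+2}R$, put
\[
P_i=\{(x,y):-R\le x\le X_i,\ |y-g(x)-i|\le\tfrac13\}\ \cup\ \big([X_i/2,X_i]\times[i,i+X_i/2]\big).
\]
The bands are disjoint, and so are the squares. Band $j$ passes below square $i$ if $j<i$, and ends before it if $j>i$. Each $P_i$ contains $S_i$ and has diameter at most $1.5X_i$, so it is 3-fat. All coordinates have polynomially many bits.
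\end{proof}

\section{Upper Bounds}\label{sec:upper}

\subsection{Preliminaries}

Fix an optimal tour $T$ with bounding box $W_0$. It is a simple, possibly degenerate, polygon with at most $k$ vertices \cite[Lemma 2.1]{mitchell-ptas}. We may assume that $W_0$ has non-empty interior. Let $\lambda$ be the sum of the diameters of the internal regions, and let $B(z,r)$ be the closed disk of radius $r$ around $z$.

Both constructions below add segments to $T$. We insert every new segment twice, so that the result is Eulerian. We use the following standard packing facts (compare \cite[Lemma 2.6]{mitchell-ptas}).

\begin{lemma}\label{lem:pack}
Only $\mathcal O(1)$ regions of diameter $\Omega(d)$ meet a given disk of radius $d$. Moreover $\lambda=\mathcal O(L^*\log k)$, and $\lambda=\mathcal O(L^*)$ for congruent regions.
\end{lemma}

\begin{proof}
Shrink each region to diameter $\Theta(d)$ about one of its points in the disk, and compare areas. This proves the first claim. For $d\le L^*$, the tour is covered by $\mathcal O(L^*/d)$ disks of radius $d$. So the regions with diameter in $(d/2,d]$ contribute $\mathcal O(L^*)$ to $\lambda$. Internal regions have diameter at most $L^*$, and those of diameter below $L^*/k$ contribute at most $L^*$.
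\end{proof}

\subsection{Connectivity}

We avoid the connectivity problem by making all connections before any cut is chosen. A light sample of the regions is attached to the tour, in such a way that every region-span ends up between two attached pieces. The sample comes from the following form of the theorem of Chan, Grant, K\"onemann and Sharpe, which refines Varadarajan's quasi-uniform sampling \cite{vara}.

\begin{lemma}[\cite{cgks}]\label{lem:net}
Let $\mathcal F$ be a family of subsets of a finite set $X$ with non-negative weights $w$. Suppose that for all $Y\subseteq X$ and $j\ge1$, the members of $\mathcal F$ have $\mathcal O(j|Y|)$ distinct intersections of size $j$ with $Y$. If all members have at least $\nu\ge1$ elements, then some subset of $X$ of weight $\mathcal O(w(X)/\nu)$ meets all of them.
\end{lemma}

\begin{theorem}\label{thm:conn}
For disjoint convex regions, $m\ge1$ and $M\ge4$, there is a connected Eulerian $(m,M)$-guillotine edge set $E\supseteq T$ of length $L^*+\mathcal O(L^*/m+\lambda/M)$.
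\end{theorem}

\begin{proof}
Weight the internal regions by their diameters. For each axis-parallel segment that meets at least $M/4$ of them, put the set it meets into $\mathcal F$. Sweep a vertical or horizontal line over a subfamily $Y$. The ordered list of regions on the line changes by $2|Y|$ insertions and deletions, and each creates at most $j$ new runs of $j$ consecutive regions. Thus Lemma~\ref{lem:net} yields a sample of weight $\mathcal O(\lambda/M)$ that meets all members of $\mathcal F$.

In each sampled region $P$, join a point of $T\cap P$ to a leftmost, a rightmost, a highest and a lowest point of $P$. Let $S$ be the union of these stars. Then $T\cup S$ is connected and $|S|=\mathcal O(\lambda/M)$. Every axis-parallel line that meets a sampled region meets $S$ in that region. If $m\le2$, add $T$ to $S$ and omit the spans of $T$ below. Otherwise put $\mu=m-2$.

As long as a window contains an edge of $T\cup S$ in its interior, cut across its longer side within the middle third, avoiding the vertices of $T\cup S$. Insert the 1-span of $S$ and the $\mu$-span of $T$. Choose the cut so that their total length is at most its average over the middle third. The windows shrink, so the process ends.

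The new segments have their endpoints on $T\cup S$, so $E$ is connected. They lie in the interior of their window, so they do not affect earlier cuts. On each cut, $E$ has at most $2(\mu-1)+4=2m-2$ endpoints, or at most one component if $m\le2$. In both cases it contains its $m$-span.

Suppose that a cut has a non-empty region-span. Its first $M$ region points include all endpoints of at least $(M-2)/2\ge M/4$ consecutive intervals $l\cap P$. One of these regions is sampled, so $S$ meets the cut between the first and the $M$th region point. The same holds at the other end. Hence the 1-span of $S$ contains the region-span.

We bound the length by averaging, in the manner of \cite{arora,mitchell-tsp}. A vertical cut in a window of width $\ell$ costs at most $3/\ell$ times the integral of the span lengths over all abscissas. Fix a vertical line that meets $T$ at heights $y_1<\dots<y_j$. The gap $[y_i,y_{i+1}]$ lies in a $\mu$-span only if $\mu\le i\le j-\mu$ and the interior of the window contains $y_{i-\mu+1},\dots,y_{i+\mu}$. Such windows are nested. Those that are cut vertically have width at least $\Delta_i=y_{i+\mu}-y_{i-\mu+1}$, and each is at most $2/3$ as wide as the previous one. So the gap contributes at most $9(y_{i+1}-y_i)/\Delta_i$ to the integrand.

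For any $\mu$ consecutive indices, each $\Delta_i$ is at least the sum of their gaps. The line therefore contributes at most $9j/\mu$, and integration gives $9L^*/\mu$. Horizontal cuts are symmetric. The same computation with $\mu=1$ bounds the spans of $S$ by $18|S|$.
\end{proof}

\subsection{Flat scales}

For $M$ much smaller than $\log k$, Theorem~\ref{thm:conn} is wasteful. At most places and scales, the tour looks like a straight line. On a cut transversal to that line, the regions grow geometrically with their distance from the tour, so the region-span is exponentially short in $M$.

We use the following half of Jones's theorem \cite{jones}. For a dyadic square $Q$, let $3Q$ be the concentric square with three times the side length. Let $w(Q)$ be the width of a narrowest strip containing $T\cap3Q$. Then
\begin{equation}\label{eq:jones}
\sum_Q\frac{w(Q)^2}{\operatorname{side}(Q)}=\mathcal O(L^*).
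\end{equation}
We also have to control the direction of the strips. For this we use a stopping-time argument of the kind familiar from corona decompositions \cite{ds}. Scale the instance so that $\diam T=1$, and fix $\delta=10^{-5}$. A \textbf{scale} is a number $2^i$ with $i\in\mathbb Z$ and $i\le10$.

\begin{lemma}\label{lem:flat}
There is a family of \textbf{exceptional} disks, whose radii are scales and add up to $\mathcal O(L^*)$, with the following property. Call a scale $s$ \textbf{flat} at $z\in T$ if no exceptional disk of radius $s$ contains $z$. For every such pair there is a line $g(z,s)$ through $z$ such that
\begin{enumerate}[(a)]
\item $T\cap B(z,s)$ lies within $\delta s$ of $g(z,s)$;
\item $T\cap B(z,s)$ contains a path through $z$ whose ends lie on $\partial B(z,s)$, on opposite sides of $z$ along $g(z,s)$;
\item $g(z,s/2)=g(z,s)$ if both scales are flat at $z$.
\end{enumerate}
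\end{lemma}

\begin{proof}
We construct nested partitions of $T$ into \emph{arcs of size} $\sigma=1,\frac12,\frac14,\dots$, each with chord length at least $\sigma$ and diameter at most $4\sigma$. The two arcs of size 1 end at a diametral pair. To split an arc of size $2\sigma$ from $p$ to $q$, cut it at the first point that has distance at least $\sigma$ from both $p$ and $q$. Continue with this point in place of $p$, and stop when no such point exists. Each piece is a connected subset of $B(p,\sigma)\cup B(q,\sigma)$, so it has the required properties.

Put $\eta=\delta/4$, and mark the two arcs of size 1. Going down, mark an arc if its oriented chord makes an angle greater than $\eta$ with that of its nearest marked ancestor. Write $c(I)$ for the chord length of $I$, and truncate the hierarchy at some size. A marked arc $I$ above that size is partitioned by its maximal proper descendants $J$ that are marked or of the final size. Projection to the chord of $I$ gives
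\[
\sum_Jc(J)-c(I)\ge(1-\cos\eta)\sum_{J\text{ marked}}c(J).
\]
Summed over $I$, the left sides telescope to at most $L^*$. Hence the sizes of all marked arcs add up to $\mathcal O(L^*)$.

There are two kinds of exceptional disks. First, take $B(e,s)$ for each endpoint $e$ of a marked arc of size $\sigma$ and each scale $s\le2^{10}\sigma$. Second, take the concentric disk of radius $s$ for each dyadic square $Q$ of side $s\le2^{10}$ with $w(Q)>2^{-10}\eta s$. By the above and \eqref{eq:jones}, the radii add up to $\mathcal O(L^*)$.

For each $z\in T$, fix a nested sequence of arcs containing it. Let $s$ be flat at $z$, and let $I$ be the arc of size $\sigma=2^{-10}s$ in this sequence. No marked arc of size at least $\sigma$ has an endpoint in $B(z,s)$. In particular, $I$ is unmarked. Let $g(z,s)$ be parallel to the chord of its nearest marked ancestor, and orient it like that chord. This gives (c).

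The set $T\cap B(z,s)$ lies in a strip of width $\eta\sigma$, which contains $z$ and the chord of $I$. The strip thus makes an angle of at most $\arcsin\eta+\eta\le3\eta$ with $g(z,s)$. This gives (a).

Two consecutive arcs of size $\sigma$ whose common endpoint lies in $B(z,s)$ are contained in the same marked arcs. If we follow $T$ forward from $z$, the chords therefore advance along $g(z,s)$ by at least $\sigma\cos\eta$ each, until $T$ leaves the disk. The exit point is at most $8\sigma$ behind $z$ along the line, so by (a) it is ahead of $z$. Following $T$ backward completes (b).
\end{proof}

\subsection{Charging Scheme}

\begin{theorem}\label{thm:plateau}
For disjoint convex $\alpha$-fat regions and every $M\ge1$, there is a connected Eulerian edge set $E\supseteq T$ of length $\mathcal O(1+2^{-cM}\log k)L^*$ that is $(m,M)$-guillotine for all $m\ge1$. Here $c>0$ depends only on $\alpha$.
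\end{theorem}

\begin{proof}
Start with $E=T\cup\partial W_0$. We process a window $W$ if its interior contains an edge of $T$. On each cut we insert at most one segment. Within the interior of the window, this segment contains the region-span and all points of $T$ on the cut. We maintain three invariants.
\begin{enumerate}[(1)]
\item $E$ is connected.
\item Segments inserted in $W$ meet $\partial W$ only at points already in $E$.
\item For each side of a current window, there is a set $Z$ of one or two points such that $\dist(p,T)\ge\dist(p,Z)/100$ for all $p\notin E$ on that side.
\end{enumerate}
By (2), later steps do not change $E$ on a cut. The final edge set thus has at most one component on each cut in the interior of its window, and is $(m,M)$-guillotine for every $m$.

Let $\ell=\ell(W)\le1$ be the length of the longer side of $W$, which we take to be horizontal. Put $\kappa=10^{-4}$, and let $M_0$ be a large constant. Call $W$ \emph{regular} if $M\ge M_0$, its aspect ratio is at most 3, and no exceptional disk with radius in $[\kappa\ell/2,1000\ell]$ comes within $100\ell$ of $W$.

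\medskip\noindent\emph{Irregular windows.}
Cut horizontally through a point of $T\cap\inte W$. Cut each part, of height $h$ say, vertically into $\lceil2\ell/h\rceil$ equal pieces, and halve each piece horizontally. These cuts form a connected set of length $\mathcal O(\ell)$ that meets $T$. Insert all of them, except for a short piece at each end $e\in\partial W\setminus E$. Since $e\notin T$, this piece can be chosen so short that it contains no region point and no junction with another new cut, and that $\dist(p,T)\ge|p-e|$ on it. The invariants hold, with $Z$ consisting of the ends of the cut.

\medskip\noindent\emph{Regular windows.}
Choose $z\in T\cap W$ and the scale $s\in(500\ell,1000\ell]$. This scale is flat at $z$. Let $\varphi$ be the angle between $g(z,s)$ and the vertical direction.

Suppose that $\varphi<1/50$. By Lemma~\ref{lem:flat}(a), the points of $T$ within $\ell$ of $W$ have their abscissas in an interval of length less than $\ell/10$. So one of the two vertical cuts bounding the middle third has distance at least $\ell/10$ from $T$. Every region on it has diameter at least $\ell/10$. By Lemma~\ref{lem:pack}, its region-span is empty if $M_0$ is large. We use this cut and insert nothing. Invariant (3) holds with $Z$ consisting of any one point of the cut.

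Now let $\varphi\ge1/50$. Call a vertical cut in the middle third \emph{admissible} if each of its ends lies in $E$ or has distance more than $\kappa\ell$ from $T$. By (3), this excludes abscissas of measure at most $800\kappa\ell$. The admissible ones therefore have measure at least $\ell/6$.

Let $l$ be admissible. By Lemma~\ref{lem:flat}(a) and (b), the line through $l$ meets $T$ at a point $q$ with $|q-z|\le60\ell$. This point may lie outside $W$. Let $s(q)$ be the largest scale up to $s$ that is not flat at $q$, or 0 if there is none. Regularity gives $s(q)<\kappa\ell/2$. We claim that
\begin{equation}\label{eq:cone}
\dist(p,T)\ge|p-q|/100\qquad\text{for all }p\in l\text{ with }|p-q|>s(q).
\end{equation}
Take a point of $T$ at distance $s/2$ from $z$. Both it and $z$ lie within $\delta s$ of $g(z,s)$ and of $g(q,s)$. These lines therefore differ in direction by at most $10\delta$, and $g(q,s)$ makes an angle of at least $1/60$ with $l$. Put $d=|p-q|\le62\ell$, and let $s'$ be the scale in $[2d,4d)$. All scales from $s'$ to $s$ are flat at $q$, so $g(q,s')=g(q,s)$. This line has distance at least $d/61$ from $p$, and $T\cap B(q,s')$ lies within $4\delta d$ of it. The rest of $T$ has distance at least $d$ from $p$. This proves \eqref{eq:cone}.

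All regions meet $T$. By \eqref{eq:cone} and Lemma~\ref{lem:pack}, there is thus a constant $A$ such that, for $d>s(q)$, at most $A$ region points of $l$ have distance in $[d,2d)$ from $q$. If the region-span contains a point at distance $d>s(q)$ from $q$, then at least $M$ region points are that far or farther. Hence $M\le A(1+\log(62\ell/d))$. It follows that both the region-span and $T\cap l$ lie in $B(q,r)$, where
\[
r=s(q)+124\cdot2^{-M/A}\ell .
\]
For large $M_0$ we have $r<\kappa\ell$.

We insert $l\cap B(q,r)$. If this segment contains an end of $l$, then that end is in $E$ by admissibility, which gives (2). If the segment is non-empty, it contains $q$ or an end of $l$, which gives (1). Finally, \eqref{eq:cone} gives (3) with $Z=\{q\}$.

It remains to choose $l$. Let $\mathcal B_W$ consist of the exceptional disks of radius at most $\ell$ that come within $100\ell$ of $W$, and write $r_B$ for the radius of $B$. Then $s(q)$ is at most the sum of $r_B$ over those $B\in\mathcal B_W$ that meet the line through $l$. By averaging, some admissible cut satisfies
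\begin{equation}\label{eq:avg}
s(q)\le\frac{12}{\ell}\sum_{B\in\mathcal B_W}r_B^2 .
\end{equation}
This is the cut we use.

\medskip\noindent\emph{Total length.}
Each step produces windows of aspect ratio at most 3, with at most $2/3$ of the area of $W$. So the process ends. Moreover, apart from the root, which costs $\mathcal O(L^*)$, the processed windows with $\ell(W)\in(d/2,d]$ have area $\Omega(d^2)$ and bounded overlap. Each contains a vertex of $T$, so there are $\mathcal O(\min\{k,L^*/d\})$ of them. Summing over dyadic $d\le1$ gives
\begin{equation}\label{eq:sum}
\sum_W\ell(W)=\mathcal O(L^*\log k).
\end{equation}
This proves the theorem for $M<M_0$.

Let $M\ge M_0$. Charge each irregular window other than the root to a nearby exceptional disk of comparable size. Each disk is charged $\mathcal O(1)$ times, so these windows cost $\mathcal O(L^*)$. A regular window costs $\mathcal O(r)$. An exceptional disk $B$ belongs to $\mathcal B_W$ for $\mathcal O(1)$ windows in each dyadic range of sizes, and only if $\ell(W)\ge r_B$. Its contributions to \eqref{eq:avg} add up to $\mathcal O(r_B)$, so the terms $s(q)$ add up to $\mathcal O(L^*)$. By \eqref{eq:sum}, the remaining terms add up to $\mathcal O(2^{-M/A}L^*\log k)$.
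\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, use Theorem~\ref{thm:conn} and Lemma~\ref{lem:pack} if $M\ge\log k$, and Theorem~\ref{thm:plateau} otherwise. Theorem~\ref{thm:disks} gives the first two terms of the lower bound. If $8^{-M}\log k$ exceeds a large constant, Theorem~\ref{thm:comb} gives the third. Otherwise the third term is $\mathcal O(\min\{1,(\log k)/M\})$ and is absorbed by the second.
\end{proof}

\section{Conclusion}

Among disjoint convex fat regions, a connected guillotine subdivision can be obtained within the same asymptotic bound that Mitchell's charging scheme gives for a disconnected one. The factor $\log k$ in that bound cannot be removed, even for disks. For unit disks and $M\ge4$, Theorem~\ref{thm:conn} gives a different proof of Spirkl's bound, and Theorem~\ref{thm:disks} matches it.

Theorem~\ref{thm:main} concerns the length of the guillotine graph, which is the quantity that the dynamic program minimizes. It does not bound the tour obtained afterwards by shortcutting from below, nor does it restrict other algorithms. Our upper bounds do not round the graph to a grid. We leave open whether the term $2^{-\Theta(M)}\log k$ is needed for disks, and whether Theorem~\ref{thm:conn} extends to non-convex fat regions with bounded ratio of perimeter to diameter.

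\end{document}
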